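# Least favorable markets in robust portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust portfolio of Goldfarb and Iyengar maximizes the worst case Sharpe ratio over a set of factor models. In this paper we ask whether it is the Markowitz portfolio of the least favorable model in that set. Assuming a known factor covariance and a positive robust Sharpe ratio, we show that it need not be, but that it always is once the models are given one additional factor. We bound the minimax gap by an explicit expression that is sharp in two limits.

We then study the cost of computing the least favorable Sharpe ratio for $n$ assets whose nominal loadings are at most $\beta$ times their uncertainty radii. For fixed $\beta$ and a bounded condition number, any fixed accuracy can be reached in time $n^{O(\log n)}$ times a polynomial in the input length, and in polynomial time if $\beta<1$. For every fixed $\beta>1$, the exponential time hypothesis implies that even a factor $n^{1/2-\varepsilon}$ takes time $n^{\Omega(\log n)}$, on instances where the robust cone program achieves $\sqrt{n+1}$.

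**Keywords:** Robust optimization, Factor models, Sharpe ratio, Saddle points, Second-order cone programming, Quasi-polynomial time.

## 1 Introduction

A cautious investor can respond to estimation error in two ways. She can choose the portfolio whose worst Sharpe ratio over all plausible markets is largest. Or she can find the plausible market whose best Sharpe ratio is smallest, the *least favorable market*, and hold its Markowitz portfolio. Denote the two values by $\underline s$ and $\overline s$. Then $\underline s\le\overline s$, and $\overline s$ is what she could guarantee if the parameters were revealed before she invested.

When the plausible pairs of mean vector and covariance matrix form a compact convex set, the two approaches agree. This underlies the saddle-point methods of [8, 15], and Kim and Boyd [10] proved it for the Sharpe ratio. Goldfarb and Iyengar [7] instead place the uncertainty on the loadings of a factor model, as linear regression suggests, and compute $\underline s$ by a second-order cone program (SOCP). Their set of covariance matrices is not convex in general.

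This matters already for one factor of unit variance. Take two assets with mean 1, negligible residual risk, and loadings in $[1,3]$ and $[-3,-1]$. An informed investor can always cancel the factor, so $\overline s$ is very large. An uninformed investor cannot, and $\underline s\approx1$. We ask what the robust portfolio is optimal for, how large such gaps can be, and how hard it is to compute $\overline s$. We obtain four results.

(a) The robust portfolio is always the Markowitz portfolio of a market with one additional "phantom" factor. The covariance matrix of that market is a convex combination of those of two plausible markets (Theorem 1).

(b) The ratio $\overline s/\underline s$ obeys an explicit bound that is sharp in two limits. The bound stays finite as residual risk vanishes exactly when the interior of the uncertainty set contains a loading matrix with a redundant factor (Theorem 2).

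(c) Suppose that the $F$-statistics of the assets are at most $\beta^2$ times their critical value, and that the factor covariance has bounded condition number relative to the confidence ellipsoids. For fixed $\beta<1$ there is a polynomial time approximation scheme for $\overline s$. For fixed $\beta>1$ there is a quasi-polynomial one, with exponent $O(\log n)$. Under the exponential time hypothesis, an exponent of this order is needed even to improve on the SOCP's approximation factor by a power of $n$ (Theorems 3 and 4).

(d) Suppose that the sets come from regression with a fixed sample length, a fixed confidence parameter and at least three residual degrees of freedom, and that the true parameters are bounded relative to residual risk. As $n$ grows, even the *best* case Sharpe ratio of the robust portfolio becomes negligible compared with $\overline s$ (Theorem 5).

We are not aware of earlier work on $\overline s$ in this model, but several of our tools are borrowed. Expressing Sharpe ratios through pricing errors is classical [5]. The duality in (a) is related to the hidden convexity of trust region problems [3]. Rounding along a direction nearly orthogonal to the data appears in [12, 18], and gridding the concave directions of a quadratic in [17]. The polygon encoding in our lower bound follows Knauer, König and Werner [11], and the block nets are in the spirit of [4]. Deciding whether an interval matrix contains a singular matrix is NP-hard [13], and for certain two-stage robust linear programs the static solution is essentially the best efficient approximation [1]. Those results do not give the bounded-$\beta$ statements in (c).

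Section 2 sets up the model. Sections 3, 4, 5 and 6 establish (a), (b), (c) and (d), respectively.

## 2 Market model and least favorable markets

The excess returns of $n$ assets are $\mu+V^Tf+\epsilon$. The $m$ factors $f$ have mean zero and a known covariance $F\succ0$. The residuals $\epsilon$ have mean zero, are uncorrelated with $f$, and have covariance $D=\mathrm{diag}(d)\succ0$. A *market* is a pair $\theta=(\mu,V)$. Following [7], the plausible markets form the set

$$S=\{(\mu,V):\ |\mu_i-\mu_{0i}|\le\gamma_i,\ \ \|V_i-v_i\|_G\le\rho_i,\ \ i=1,\dots,n\}.$$

Here $V_i$ and $v_i$ are the columns of $V$ and of the nominal matrix $V_0$, $\gamma_i\ge0$, $\rho_i>0$, and $\|w\|_G^2=w^TGw$ with $G\succ0$. In [7] each $d_i$ also ranges over an interval. Only its upper end affects the values below, so we fix $d_i$ there.

Portfolios $\phi$ lie in $\Phi=\mathbf R^n$, or in $\Phi=\mathbf R^n_+$ if short sales are forbidden. The balance of wealth is held in the risk-free asset. All our theorems hold for both choices of $\Phi$. Define

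$$s(\phi,\theta)=\frac{\mu^T\phi}{\sqrt{\phi^T(V^TFV+D)\phi}},\qquad \underline s=\max_{\phi\ne0}\min_{\theta\in S}s(\phi,\theta),\qquad \overline s=\min_{\theta\in S}\max_{\phi\ne0}s(\phi,\theta).$$

As in [7], we assume $\underline s>0$. A maximizer of $s(\cdot,\theta)$ is called a *Markowitz portfolio* of $\theta$.

Let $U(\phi,\theta)=2\mu^T\phi-\phi^T(V^TFV+D)\phi$. Since $\mu$ and $V$ vary independently, optimizing the scale of $\phi$ gives

$$\underline s^2=\max_{\phi\in\Phi}\min_{\theta\in S}U(\phi,\theta),\qquad \overline s^2=\min_{\theta\in S}\max_{\phi\in\Phi}U(\phi,\theta).\tag{1}$$

The first problem is strictly concave. Its solution $\phi^*$ is the robust portfolio, up to scale.

After a linear change of the factors we may assume

$$G=I,\qquad F=\mathrm{diag}(h_1,\dots,h_m),\qquad h:=h_1\ge\dots\ge h_m>0.$$

Put $R^2=\sum_i\rho_i^2/d_i$, and let $\chi$ and $\beta$ be positive numbers such that

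$$h_1/h_m\le\chi,\qquad \|v_i\|\le\beta\rho_i\quad(i=1,\dots,n).\tag{2}$$

These constants have a statistical meaning. In [7, Section 5], with $p$ observations, $G$ is $p-1$ times the sample covariance of the factors. One calibration given there is $\rho_i^2=m\,c_m(\omega)s_i^2$, where $s_i^2$ estimates the residual variance and $c_m(\omega)$ is the $\omega$-quantile of the $F_{m,p-m-1}$ distribution. Then $\|v_i\|^2/\rho_i^2$ is the $F$-statistic for the hypothesis $V_i=0$, divided by its critical value. Thus $\beta<1$ means that no asset has significant loadings. If $F$ is the sample covariance, we can take $\chi=1$.

## 3 Saddle points and the phantom factor

This section expresses $\underline s$ and $\overline s$ through one convex function. Let $\psi(x)=|x|$ if short sales are allowed, and $\psi(x)=x$ otherwise. For factor premia $\lambda\in\mathbf R^m$ and $t\in\mathbf R$, define

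$$e_i(\lambda,t)=\big(\psi(\mu_{0i}-v_i^T\lambda)-\gamma_i-\rho_it\big)_+,\qquad P(\lambda,t)=\sum_i\frac{e_i(\lambda,t)^2}{d_i},$$

$$Q(\lambda,t)=\lambda^TF^{-1}\lambda+\frac{t^2-\|\lambda\|^2}{h},\qquad J=Q+P.$$

The function $P$ is convex and nonincreasing in $t$. Since $F^{-1}\succeq I/h$, the function $Q$ is convex and $Q\ge t^2/h$.

We use the following saddle-point theorem [6, Chapter VI]. A continuous concave-convex function on a product of closed convex sets has a saddle point if it is coercive in each argument (to $-\infty$ and $+\infty$, respectively) for some value of the other.

**Lemma 1** *We have*

$$\overline s^2=\min_\lambda\big\{\lambda^TF^{-1}\lambda+P(\lambda,\|\lambda\|)\big\}=\min_{\|\lambda\|=t}J(\lambda,t).\tag{3}$$

*If $\lambda\neq0$ is optimal, some least favorable market has $V=V_0+\lambda b^T/\|\lambda\|$ with $|b_i|\le\rho_i$.*

**Proof:** For a fixed market,

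$$U(\phi,\theta)=\min_\lambda\{\lambda^TF^{-1}\lambda+2\phi^T(\mu-V^T\lambda)-\phi^TD\phi\}.$$

Exchanging the maximum over $\phi$ with this minimum gives

$$\max_{\phi\in\Phi}U(\phi,\theta)=\min_\lambda\Big\{\lambda^TF^{-1}\lambda+\sum_i\frac{\psi(\mu_i-V_i^T\lambda)_+^2}{d_i}\Big\}.$$

Now minimize over $\theta$ with $\lambda$ fixed. The numbers $\mu_i-V_i^T\lambda$ range independently over intervals with centers $\mu_{0i}-v_i^T\lambda$ and half-widths $\gamma_i+\rho_i\|\lambda\|$. Perturbations of $v_i$ parallel to $\lambda$ suffice to reach every point of these intervals. ■

Let $S^+$ be the uncertainty set obtained by appending a *phantom factor*. It has $m+1$ factors, factor covariance $F^+=\mathrm{diag}(F,h)$, nominal loadings $(v_i,0)$, and the same $\mu_0,\gamma,\rho,D$.

**Theorem 1**

(i) *The robust Sharpe ratio is the value of the convex relaxation of* (3):

$$\underline s^2=\min_{\|\lambda\|\le t}J(\lambda,t).\tag{4}$$

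*Every minimizer $(\lambda^*,t^*)$ satisfies $|\phi_i^*|=e_i(\lambda^*,t^*)/d_i$.*

(ii) *The robust portfolio is the Markowitz portfolio of a least favorable market $\theta^+\in S^+$, in which its Sharpe ratio is $\underline s$. The covariance matrix of $\theta^+$ is a convex combination of those of two markets in $S$ with the same mean as $\theta^+$.*

(iii) *If $\overline s>\underline s$, then $(V_0\phi^*)_j=0$ for every $j$ with $h_j=h$.*

**Proof:** First we show that every portfolio has the same worst case variance over $S$ and $S^+$. As observed in [7], the perturbation of $V_0\phi$ ranges over a ball of radius $\rho^T|\phi|$. Let $a=(V_0\phi)_1$, and let $y_1,y_{m+1}$ be the first and last coordinates of a perturbation in $S^+$. Then

$$h(a+y_1)^2+hy_{m+1}^2\le h\Big(|a|+\sqrt{y_1^2+y_{m+1}^2}\Big)^2.$$

So moving the phantom component into the first coordinate, with the sign of $a$, preserves the norm of the perturbation and does not reduce the variance.

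Next, on $\Phi\times\{\|\lambda\|\le t\}$ consider

$$L(\phi;\lambda,t)=Q(\lambda,t)+2\phi^T(\mu_0-V_0^T\lambda)-2(\gamma+t\rho)^T|\phi|-\phi^TD\phi.$$

This function has a saddle point. Its maximum over $\phi$ is $J(\lambda,t)$, attained at a unique point with $|\phi_i|=e_i(\lambda,t)/d_i$.

To minimize over $(\lambda,t)$, write $\lambda^+=(\lambda,\zeta)$ with $\zeta^2=t^2-\|\lambda\|^2$. Then $t=\|\lambda^+\|$ and $Q=\lambda^{+T}(F^+)^{-1}\lambda^+$. With $V^+$ ranging over the loading matrices of $S^+$,

$$\max_{\|\lambda\|\le t}\{2\lambda^TV_0\phi+2t\rho^T|\phi|-Q\}=\max_{V^+}\max_{\lambda^+}\{2\lambda^{+T}V^+\phi-Q\}=\max_{V^+}\phi^TV^{+T}F^+V^+\phi.$$

By the first paragraph, $\min_{\lambda,t}L=\min_{\theta\in S}U(\phi,\theta)$. Together with (1), this proves (i).

By Lemma 1 applied to $S^+$, the right side of (4) is also the squared least favorable Sharpe ratio of $S^+$. So a least favorable $\theta^+\in S^+$ has maximal Sharpe ratio $\underline s$. The portfolio $\phi^*$ attains this value, because it earns at least $\underline s$ throughout $S^+$.

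If $t^*=0$, we can take the nominal loadings for $\theta^+$, and the rest of (ii) is trivial. Otherwise Lemma 1 lets us take the columns $(v_i,0)+b_i(\lambda^*,\zeta)/t^*$. Let $u$ be the first coordinate vector. The equation $\|\lambda^*+zu\|=t^*$ has a nonnegative and a nonpositive root. Let $Z$ be a mean zero random variable supported on these roots, so that $\mathbf EZ^2=\zeta^2$. Then $\tilde V=V_0+(\lambda^*+Zu)b^T/t^*$ takes at most two values, both admissible in $S$, and

$$\mathbf E[\tilde V^TF\tilde V]=(\mathbf E\tilde V)^TF(\mathbf E\tilde V)+\frac{h\zeta^2}{t^{*2}}\,bb^T=V^{+T}F^+V^+.$$

This proves (ii).

If $\overline s>\underline s$, then $\|\lambda^*\|<t^*$ by (3). The gradient of $L(\phi^*;\cdot)$ in $\lambda$ therefore vanishes at $(\lambda^*,t^*)$. This reads $V_0\phi^*=(F^{-1}-I/h)\lambda^*$, which gives (iii). ■

Part (iii) identifies a useful case with no gap: $\chi=1$, no short sales, and all nominal loadings in an open half-space bounded by a hyperplane through the origin. In that case $V_0\phi^*\neq0$.

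## 4 Size of the minimax gap

Theorem 1 suggests that the gap is small when some combination of the real factors can imitate the phantom factor. To measure this, define

$$N(u)=\max_i\frac{|v_i^Tu|}{\rho_i},\qquad \eta=\max\{\|u\|-N(u):\ u^TF^{-1}u\le1\}.$$

Then $0\le\eta\le\sqrt h$. Moreover, $N(u)<\|u\|$ holds exactly when $u\ne0$ and $V^Tu=0$ for some $V$ with all $\|V_i-v_i\|<\rho_i$. So $\eta>0$ if and only if the interior of the set of plausible loadings contains a matrix of rank less than $m$.

### 4.1 Upper bound

The next lemma rounds a feasible point of (4) to a feasible point of (3).

**Lemma 2** *Let $\|\lambda\|\le t$, and let $u$ be a unit vector with $N(u)\le\nu<1$. Then*

$$\overline s^2\le\lambda^TF^{-1}\lambda+u^TF^{-1}u\left(\frac{t^2}{(1-\nu)^2}-\|\lambda\|^2\right)+P(\lambda,t).\tag{5}$$

**Proof:** The function $z\mapsto\|\lambda+zu\|-\nu|z|$ is at most $t$ at zero and tends to infinity in both directions. Hence there is a mean zero random variable $Z$, with at most two values, such that $\tilde\lambda=\lambda+Zu$ satisfies $\|\tilde\lambda\|=t+\nu|Z|$.

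Since $|v_i^T(\tilde\lambda-\lambda)|\le\rho_i\nu|Z|$, we have $P(\tilde\lambda,\|\tilde\lambda\|)\le P(\lambda,t)$. Put $T^2=\mathbf E\|\tilde\lambda\|^2=\|\lambda\|^2+\mathbf EZ^2$. Minkowski's inequality gives $T\le t+\nu T$, so $T\le t/(1-\nu)$. Also,

$$\mathbf E[\tilde\lambda^TF^{-1}\tilde\lambda]=\lambda^TF^{-1}\lambda+u^TF^{-1}u\,(T^2-\|\lambda\|^2).$$

Averaging the objective of (3) at $\tilde\lambda$ gives (5). ■

**Theorem 2** *For every uncertainty set $S$ with $\underline s>0$,*

$$\frac{\overline s}{\underline s}\ \le\ \Gamma:=\sqrt{\frac{1+hR^2}{1+\eta^2R^2}}.\tag{6}$$

**Proof:** Let $(\lambda,t)$ solve (4). Put $A=\lambda^TF^{-1}\lambda-\|\lambda\|^2/h\ge0$, $a=\sqrt{P(\lambda,t)}$ and $B=t^2/h+a^2$. Then $\underline s^2=A+B$. Since $\Gamma\ge1$, it suffices to show $\overline s^2\le A+\Gamma^2B$. The triangle inequality gives

$$P(\lambda,x)\le(a+R(t-x))^2\qquad(0\le x\le t).\tag{7}$$

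We claim that some $\tau\ge0$ satisfies

$$\eta\tau\le t,\qquad \tau^2+(a+R(t-\eta\tau))^2\le\Gamma^2B.\tag{8}$$

If $R\eta^2a\le t$, take $\tau=R\eta(a+Rt)/(1+\eta^2R^2)$. Then $\eta\tau\le t$, and the sum in (8) equals $(a+Rt)^2/(1+\eta^2R^2)$. This is at most $\Gamma^2B$ by the Cauchy–Schwarz inequality.

If $R\eta^2a>t$, take $\tau=t/\eta$. We then need $t^2/\eta^2+a^2\le\Gamma^2(t^2/h+a^2)$. The previous calculation proves this at $a=t/(R\eta^2)$, and it persists for larger $a$ because $\Gamma\ge1$. This proves the claim.

Suppose first that $\|\lambda\|<\eta\tau$. Then $\eta>0$. Normalize a maximizer in the definition of $\eta$ to a unit vector $u$, so that $u^TF^{-1}u=(1-N(u))^2/\eta^2$. Apply Lemma 2 at $(\lambda,\eta\tau)$ with $\nu=N(u)$, and use $u^TF^{-1}u\ge1/h$. With (7) and (8), this gives

$$\overline s^2\le A+\tau^2+P(\lambda,\eta\tau)\le A+\Gamma^2B.$$

Suppose instead that $\eta\tau\le\|\lambda\|\le t$. By (3) and (7), $\overline s^2\le A+q(\|\lambda\|)$, where $q(x)=x^2/h+(a+R(t-x))^2$. We have $q(t)=B$, and $q(\eta\tau)\le\Gamma^2B$ by (8) and $\eta^2\le h$. Convexity of $q$ completes the proof. ■

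Loadings that are small relative to their radii cannot block every direction.

**Lemma 3** *For $1\le k\le m$ there is a unit vector $u$, supported on the first $k$ coordinates, with $N(u)\le\beta\sqrt{2\ln(2n)/k}$.*

**Proof:** Give these coordinates independent random values $\pm k^{-1/2}$. Each of the $2n$ variables $\pm v_i^Tu/\rho_i$ is sub-Gaussian with variance proxy $\beta^2/k$. Their expected maximum is therefore at most the stated bound. ■

Since $\Gamma\le\sqrt h/\eta$, it follows that for $\chi=1$ and $m>2\beta^2\ln(2n)$,

$$\underline s\ \ge\ \Big(1-\beta\sqrt{2\ln(2n)/m}\Big)\,\overline s.$$

### 4.2 Sharpness

*Vanishing residual risk.* Start from any $F,V_0,\rho$. Replace asset $i$ by two assets with nominal loadings $\pm v_i$, radius $\rho_i$, exactly known mean $\rho_i$ and residual variance $\delta$. This leaves $\eta$ unchanged, and $\underline s^2\le J(0,1)=1/h$.

If $\overline s$ stays bounded along a sequence $\delta\to0$, then so do the minimizers of (3). Each of their limit points satisfies $\|\lambda\|-N(\lambda)\ge1$. This forces $\eta>0$ and $\lambda^TF^{-1}\lambda\ge1/\eta^2$. Together with (6), we obtain $\overline s/\underline s\to\sqrt h/\eta$, which is the limit of $\Gamma$. Both limits are infinite if $\eta=0$.

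*No redundant factor.* Fix $F$ and $\rho_1>0$, and let all $d_i=1$ and $\gamma_i=0$. Take one asset with mean 1, nominal loading zero and radius $\rho_1$. Add $2m$ assets with mean zero, radius $1/M$, and nominal loadings $\pm M$ times the coordinate vectors.

As $M\to\infty$, we have $R\to\rho_1$ and eventually $\eta=0$. The minimizers of (3) tend to zero, so $\overline s\to1$. On the other hand, $\underline s^2\le\min_{t\ge0}J(0,t)=1/(1+h\rho_1^2)$. So (6) is again attained in the limit.

## 5 Computing the least favorable Sharpe ratio

In this section the data are rational, are given in the coordinates of Section 2, and have total length $\mathcal L$. An algorithm *achieves factor $c$* if it returns $\hat s$ with $\hat s\le\overline s\le c\,\hat s$.

We use a standard fact about nets. For $0<\delta\le1$, the unit ball of $\mathbf R^k$ contains a $\delta$-net of at most $(C/\delta)^k$ rational points, with $C$ an absolute constant. It can be listed in time polynomial in that bound, by taking the points of a cubic grid with spacing about $\delta/\sqrt k$. Such a net satisfies

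$$(1-\delta)\|y\|\le\max_ww^Ty\le\|y\|\qquad\text{for all }y.$$

### 5.1 Approximation scheme

**Theorem 3** *Fix $\beta$, $\chi$ and $\varepsilon\in(0,1]$. On instances satisfying* (2)*, factor $1+\varepsilon$ can be achieved in time*

$$n^{C\chi^2\beta^2\varepsilon^{-2}\ln n}\cdot\mathrm{poly}(\mathcal L),$$

*where $C$ is an absolute constant. If $\beta<1$, time $\mathrm{poly}(\mathcal L)$ suffices. The polynomials depend on $\beta,\chi,\varepsilon$.*

**Proof:** Since $\underline s>0$, some position in a single asset has positive worst case mean. Also $\overline s^2\le P(0,0)$. Hence both values lie between $2^{-\mathrm{poly}(\mathcal L)}$ and $2^{\mathrm{poly}(\mathcal L)}$, and the convex programs below can be solved to any fixed relative accuracy in polynomial time. Put

$$k=\lceil32\chi^2\beta^2\varepsilon^{-2}\ln(2n)\rceil.$$

*Case 1: $m>k$.* Lower the variance of the phantom factor to $h_k$, that is, define

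$$J_k(\lambda,t)=\lambda^TF^{-1}\lambda+\frac{t^2-\|\lambda\|^2}{h_k}+P(\lambda,t),\qquad \sigma^2=\min_{\|\lambda\|\le t}J_k(\lambda,t).$$

On the cone we have $J\le J_k\le\chi J$, and $J_k=J$ on its boundary. So $\underline s\le\sigma\le\overline s$ and $\sigma^2\le\chi\underline s^2$. A minimizer satisfies $t^2\le h\sigma^2$.

Lemma 3 supplies a unit vector with $N(u)\le\nu:=\varepsilon/(4\chi)$ and $u^TF^{-1}u\le1/h_k$. Since $(1-\nu)^{-2}\le1+4\nu$, Lemma 2 gives

$$\overline s^2\le\sigma^2+4\nu t^2/h_k\le(1+\varepsilon)\sigma^2.$$

It remains to approximate $\sigma$. For each $y\in\mathbf R^k$, the function

$$J_k(\lambda,t)+h_k^{-1}\sum_{j\le k}(\lambda_j-y_j)^2$$

is convex. Minimize it over the cone for every $y$ in a net of the ball of radius $\sqrt{h\chi}\,\underline s$, with mesh at most $\sqrt{\varepsilon h_k/2}\,\underline s$. This ball contains the first $k$ coordinates of a minimizer of $J_k$. So the best value found lies in $[\sigma^2,(1+\varepsilon/2)\sigma^2]$, which determines $\overline s$ within a factor strictly less than $1+\varepsilon$. The net has $O(\chi/\sqrt\varepsilon)^k$ points, a polynomial in $n$.

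*Case 2: $m\le k$.* The function $J$ is quadratic on each cell of an arrangement of at most $2n$ hyperplanes in the half-space $t\ge0$ of $\mathbf R^{m+1}$. The cells can be listed in time $(2n)^{O(m)}\mathrm{poly}(\mathcal L)$.

On each cell, the conditions $t\ge0$, $\|\lambda\|^2=t^2$ and $J\le c$ form a system of $O(n)$ polynomial constraints of degree at most two in $m+1$ variables. Feasibility of such a system is decidable in time $(2n)^{O(m)}\mathrm{poly}(\mathcal L)$ [2]. Bisection on $c$ and (3) give the first assertion.

*Case 3: $m\le k$ and $\beta<1$.* Let $\delta=\varepsilon(1-\beta)/2$. A rescaled net $\mathcal W$ of polynomial size satisfies $\|\lambda\|\le\max_{w\in\mathcal W}w^T\lambda\le(1+\delta)\|\lambda\|$. Solving one convex program for each $w$, compute

$$\hat s^2=\min_{w\in\mathcal W}\min_\lambda\{\lambda^TF^{-1}\lambda+P(\lambda,w^T\lambda)\}\le\overline s^2.$$

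Take an optimal pair $(w,\lambda)$ and put $\lambda'=(1+\varepsilon/2)\lambda$. By (2),

$$e_i(\lambda',\|\lambda'\|)\le e_i(\lambda,(1+\delta)\|\lambda\|)\le e_i(\lambda,w^T\lambda).$$

Hence $\overline s\le(1+\varepsilon/2)\hat s$. Cases 1 and 3 give the second assertion. ■

### 5.2 Lower bound

Call an instance *standard* if $F=G=I$ and $\rho_i=d_i=1$, $\gamma_i=0$ for all $i$. On standard instances, Theorem 2 shows that the value $\underline s$ of the SOCP of [7] achieves factor $\sqrt{n+1}$.

The exponential time hypothesis (ETH) implies that, for some $c_0>0$, 3-colorability of graphs with $M$ vertices cannot be decided in time $O(e^{c_0M})$ [9].

**Theorem 4** *Fix $\varepsilon\in(0,1/2)$.*

(i) *Assume ETH and fix $\beta>1$. There is $c>0$ such that no algorithm achieves factor $n^{1/2-\varepsilon}$ in time $n^{c\,\varepsilon^2\beta^2\ln n}\,\mathrm{poly}(\mathcal L)$ on standard instances satisfying* (2)*. The constant $c$ depends only on $\beta$, and is absolute for $\beta\ge3$.*

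(ii) *On standard instances with no bound on $\beta$, it is NP-hard to achieve factor $n^{1/2-\varepsilon}$, and it is NP-hard to decide whether $\overline s=\underline s$.*

We first encode colorings in a polyhedral function, following the method of [11]. Take a graph whose vertices are divided into $k\ge2$ groups of size $\ell$. Put $q=3^\ell$ and $\xi=1/(kq^2)$.

**Lemma 4** *There is an explicit function $g_0$ on $\mathbf R^{2k}$, the maximum of at most $k^2q^2$ linear forms of norm at most $3\sqrt k$, with the following property. If the graph is 3-colorable, then $g_0(x^*)=1$ for some unit vector $x^*$. Otherwise $\|x\|\le(1-\xi)g_0(x)$ for all $x$.*

**Proof:** Identify the $q$ colorings of each group with the vertices $p_1,\dots,p_q$ of a regular polygon $\Pi$ inscribed in the unit circle. Colorings $a,a'$ of distinct groups $j,j'$ *conflict* if they make some edge within the union of the two groups monochromatic.

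For $x=(x_1,\dots,x_k)$ with $x_j\in\mathbf R^2$, impose $x_j\in\Pi$ for every $j$, and impose

$$p_a^Tx_j+p_{a'}^Tx_{j'}\le1+\cos(2\pi/q)$$

for every conflict. Scale each inequality to have right side 1, and let $g_0$ be $\sqrt k$ times the maximum of the left sides. The number and norms of the forms are as claimed, since $q\ge3$.

A proper coloring gives a feasible point $x=(p_{a_1},\dots,p_{a_k})$ with $g_0(x)=\|x\|=\sqrt k$.

Suppose there is no proper coloring, and scale a nonzero $x$ so that $g_0(x)=\sqrt k$. Each $x_j$ is then a convex combination of vertices, so $\|x_j\|^2\le p_{a_j}^Tx_j\le1$ for some $a_j$. Two of these colorings conflict. Hence

$$\|x\|^2\le k-1+\cos(2\pi/q)\le k-8/q^2\le k(1-\xi)^2.\qquad■$$

The forms in Lemma 4 are too long to serve as loadings. We therefore compress the construction into a small neighborhood of one point, and use a net to exclude the rest of the space. Put $b=\min\{1,(\beta-1)/2\}$ and $m=2k+1$. Let $\mathcal W\subset\mathbf R^m$ be a finite set with

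$$(1+b)\|y\|\le\max_{w\in\mathcal W}w^Ty\le\beta\|y\|\qquad\text{for all }y,\tag{9}$$

and set

$$\alpha_0=\frac b{3\sqrt k},\qquad\delta=\frac{b\alpha_0}{8\beta},\qquad\Delta=\frac{\xi\delta}{10}.$$

**Lemma 5** *There is an explicit function $g$ on $\mathbf R^m$, the maximum of $n_0\le|\mathcal W|+(k^2q^2+1)(1+1/\Delta)$ affine functions with gradients of norm at most $\beta$, such that:*

(i) *if the graph is 3-colorable, there is $\lambda^*$ with $\|\lambda^*\|\le1.1$ at which all these affine functions take values in $[0,\|\lambda^*\|]$;*

(ii) *otherwise $g(\lambda)\ge\|\lambda\|+\Delta^2$ for all $\lambda$.*

**Proof:** Write $\lambda=(z,x)\in\mathbf R\times\mathbf R^{2k}$ and $\lambda^0=(1,0)$. Let $g=\max\{g_1,g_2\}$, where

$$g_1(\lambda)=1-\beta\delta+\max_{w\in\mathcal W}w^T(\lambda-\lambda^0),$$

$$g_2(\lambda)=\max_{\alpha\in\Delta\mathbf Z\cap[0,\alpha_0]}\big\{z\cos\alpha+\max\{g_0(x),\delta\}\sin\alpha\big\}.$$

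The pieces of $g_1$ have gradients of norm at most $\beta$ by (9). Those of $g_2$ have gradients of norm at most $1+3\sqrt k\,\alpha_0=1+b\le\beta$.

For (i), take $\lambda^*=(1,\delta x^*)$. There the pieces of $g_1$ lie in $[1-2\beta\delta,1]$. The pieces of $g_2$ are at least $\cos\alpha_0-b\delta>0$, and at most $\cos\alpha+\delta\sin\alpha\le\sqrt{1+\delta^2}=\|\lambda^*\|$.

For (ii), suppose first that $\|\lambda-\lambda^0\|\ge\alpha_0/4$. By (9),

$$g_1(\lambda)-\|\lambda\|\ge b\|\lambda-\lambda^0\|-\beta\delta\ge\beta\delta\ge\Delta^2.$$

Otherwise $\|\lambda\|\le2$, and the angle $\vartheta$ between $\lambda$ and $\lambda^0$ is at most $\alpha_0/2$. Choose a grid point $\alpha\in[\vartheta+\Delta,\vartheta+2\Delta]\subset[0,\alpha_0]$. Lemma 4 gives $\max\{g_0(x),\delta\}\ge\|x\|+\xi\delta$. Since $\sin\alpha\ge\Delta/2$,

$$g_2(\lambda)\ge\|\lambda\|\cos(\alpha-\vartheta)+\xi\delta\sin\alpha\ge\|\lambda\|-4\Delta^2+5\Delta^2.\qquad■$$

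**Proof of Theorem 4:** Write each piece of $g$ as $\mu_{0i}-v_i^T\lambda$, and regard it as an asset in a standard instance. Take $K$ copies of every asset, where

$$K=B^{\lceil4/\varepsilon\rceil},\qquad B=\max\{n_0,\lceil1/\Delta\rceil\}.$$

Thus $n=Kn_0$. We have $\underline s>0$, since $g_1(0)>1$. By (3) and Lemma 5, $\overline s\le1.1$ if the graph is 3-colorable, and $\overline s\ge\sqrt K\Delta^2$ otherwise.

Replace each coefficient by a rational number within $n^{-2}$ of it and of no larger absolute value. This preserves (2) and $\underline s>0$. It changes $\sqrt{J(\lambda,\|\lambda\|)}$ by at most $(1+\|\lambda\|)/n$, and $\|\lambda\|\le\sqrt{J(\lambda,\|\lambda\|)}$. So the two cases become $\overline s\le3/2$ and $\overline s\ge\sqrt K\Delta^2/2$. Their ratio is at least

$$\sqrt K\Delta^2/3\ \ge\ \sqrt n\,B^{-7/2}\ >\ n^{1/2-\varepsilon}.$$

An algorithm achieving factor $n^{1/2-\varepsilon}$ therefore decides 3-colorability. It remains to choose $k$, $\ell$ and $\mathcal W$.

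For (i), we may assume that $\beta$ is rational. Given a graph with $M$ vertices, take $k=\lceil\beta\sqrt M\rceil$ and $\ell=\lceil\sqrt M/\beta\rceil$, padding with isolated vertices.

If $\beta\ge3$, divide the $m$ coordinates into $\lfloor\beta^2/9\rfloor$ nearly equal blocks. Every $y$ has a block of norm at least $3\|y\|/\beta$. Hence (9) holds for $\beta$ times the union of $1/3$-nets of the unit balls of the blocks. For large $M$ this gives $\ln|\mathcal W|=O(m/\beta^2)$, with an absolute constant. If $1<\beta<3$, a single sufficiently fine net gives the same bound with a constant depending on $\beta$.

In both cases $\ln n\le C_1\sqrt M/(\varepsilon\beta)$ for large $M$, and the instance is built in time $e^{O(\sqrt M)}$. The running time in (i) would thus decide 3-colorability in time $\exp(cC_1^2M+o(M))$. This contradicts ETH when $c<c_0/C_1^2$.

For (ii), take $k=M$, $\ell=1$ and $\beta=2m$, and let $\mathcal W$ consist of $\pm\beta$ times the coordinate vectors. The reduction is then polynomial.

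Finally, let $a\in\mathbf Z^m$ be an instance of PARTITION, padded with zeros so that $m$ is a square. Form a standard instance with one asset of mean 2 and nominal loading zero. Add assets of mean zero whose nominal loadings are $\pm2\sqrt m\,a$ and $\pm\sqrt m$ times the coordinate vectors.

Here $J\ge t^2+(2-t)_+^2\ge2=J(0,1)$, so $\underline s^2=2$. By (3), $\overline s^2=2$ exactly when some unit vector $\lambda$ satisfies $\sqrt m|\lambda_j|\le1$ for all $j$ and $2\sqrt m|a^T\lambda|\le1$. These conditions say that $\sqrt m\,\lambda$ is a sign vector orthogonal to $a$. ■

For fixed accuracy, fixed $\chi$ and $\beta\ge3$, Theorems 3 and 4 show under ETH that the best exponent of $n$ has order $\beta^2\ln n$. They leave open whether polynomial time suffices at $\beta=1$. We do not claim that the dependence on $\varepsilon$ or $\chi$ is optimal.

## 6 Large markets calibrated by regression

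Large gaps also arise from the regression procedure of [7] itself. Fix $m$, $F$, the confidence parameter $\omega\in(0,1)$, and a factor sample of length $p$ whose design matrix has full column rank. Assume $\nu:=p-m-1\ge3$.

Let the residuals be Gaussian and independent across assets and periods, with variances $\sigma_i^2$. Assume that the true parameters satisfy $|\mu_i|+\|V_i\|\le C_0\sigma_i$ for a fixed $C_0$. The procedure takes $(\mu_{0i},v_i)$ to be the least squares estimates. It sets $\gamma_i=\bar\gamma s_i$ and $\rho_i=\bar\rho s_i$, with positive constants $\bar\gamma,\bar\rho$ that do not depend on $i$ or $n$. As in the experiments with market data in [7], we take $d_i=s_i^2$.

**Theorem 5** *Under these assumptions there is $c>0$ such that $\underline s>0$ and $\overline s\ge\sqrt{cn}$ with probability tending to one as $n\to\infty$. Moreover, $\underline s=O_P(n^{1/\nu})$, and*

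$$\frac{\max_{\theta\in S}s(\phi^*,\theta)}{\overline s}\to0\quad\text{in probability.}$$

*In particular, with probability tending to one, the robust portfolio is not the Markowitz portfolio of any market in $S$.*

**Proof:** The vectors $a_i=(\mu_{0i},v_i)/s_i$ are independent and have the form $(c_i+\xi_i)/\tau_i$. Here the $c_i$ are bounded constants, $\xi_i$ is centered Gaussian with a fixed nonsingular covariance, and $\nu\tau_i^2$ is an independent chi-square variable with $\nu$ degrees of freedom. Put $X_i(\lambda)=a_i^T(1,-\lambda)$, so that

$$e_i(\lambda,t)/s_i=\big(\psi(X_i(\lambda))-\bar\gamma-\bar\rho t\big)_+.$$

We use the Vapnik–Chervonenkis theorem [16]. Uniformly over half-spaces, and hence over slabs, the number of $a_i$ in the set differs from its expectation by $o_P(n)$. The symmetrization proof requires only independence, not identical distributions [14].

For every unit vector $w$,

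$$\mathbf P(a_i^Tw\ge\bar\gamma+\bar\rho+1)\ge\mathbf P(\tau_i\le1)\,\mathbf P(\xi_i^Tw\ge\|c_i\|+\bar\gamma+\bar\rho+1)\ge2c,$$

with $c>0$ independent of $i$ and $w$. Take $w=(1,-\lambda)/\sqrt{1+\|\lambda\|^2}$. With probability tending to one, for every $\lambda$ at least $cn$ assets have $e_i(\lambda,\|\lambda\|)\ge s_i$. The case $\lambda=0$ gives $\underline s>0$, and (3) gives $\overline s^2\ge cn$.

Since $\mathbf P(\tau_i\le y)=O(y^\nu)$, we have $\mathbf P(|X_i(0)|>x)=O(x^{-\nu})$ uniformly in $i$. Evaluate (4) at $\lambda=0$ and $t=\max_i|X_i(0)|/\bar\rho$. This gives $\underline s\le t/\sqrt h=O_P(n^{1/\nu})$.

Let $I$ be the set of assets held by $\phi^*$, and fix $\varepsilon>0$. By Theorem 1, $I=\{i:e_i(\lambda^*,t^*)>0\}$. At most $\underline s^2/\varepsilon^2=o_P(n)$ of these assets have $e_i/s_i>\varepsilon$. For the others, $X_i(\lambda^*)$ lies in one of two intervals of length $\varepsilon$.

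Conditioning on $\tau_i$ shows that, for deterministic $\lambda$, the density of $X_i(\lambda)$ is bounded uniformly in $i$ and $\lambda$. The uniform law for slabs therefore gives $|I|\le O(\varepsilon n)+o_P(n)$. Since $\varepsilon$ is arbitrary, $|I|=o_P(n)$.

Finally, let $Y_i=|X_i(0)|+\bar\gamma$. These variables have uniformly bounded moments of order $5/2$, because $\nu\ge3$. Dropping the factor variance and applying the Cauchy–Schwarz and Hölder inequalities gives

$$\max_{\theta\in S}s(\phi^*,\theta)^2\le\sum_{i\in I}Y_i^2\le|I|^{1/5}\Big(\sum_{i\le n}Y_i^{5/2}\Big)^{4/5}=o_P(n).\qquad■$$

Here $R^2=\bar\rho^2n$, so Theorem 2 limits the gap to $O(\sqrt n)$, while Theorem 5 shows that it has order at least $n^{1/2-1/\nu}$. The theorem concerns the plausible markets rather than the true one: with $\omega$ fixed, the probability that $S$ contains the true parameters tends to zero.
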